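\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{Approximating Non-Rectangular Distributionally Robust Markov Decision Processes with Observed Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributionally robust Markov Decision Processes in which one ambiguity set couples the parameters of all states and stages. We assume that the parameters are observed after they are used, that their nominal distribution is finitely supported and independent across stages, and that the total reward lies in $[0,1]$. The true distribution satisfies local linear constraints and is within relative entropy $\rho$ of the nominal one. We show that backward induction on $\lceil\rho/\varepsilon^2\rceil$ copies of the system gives an $\varepsilon$-optimal strategy, whatever the horizon and the number of states. This is a polynomial-time approximation scheme whose exponent has order $\lceil\rho/\varepsilon^2\rceil$. Under the Exponential Time Hypothesis (ETH), this order is optimal for $\varepsilon\le1/30$ when the nominal parameters may be correlated across states. Even when they are independent, order $(\rho/\varepsilon^2)^{1/3}$ is necessary as $\varepsilon\to0$. We extend the analysis to all law-invariant coherent criteria. In particular, under ETH and with correlation allowed, a $\phi$-divergence ball admits an approximation scheme if and only if $\phi$ grows superlinearly.
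\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{arkov} Decision Processes (MDPs) are the standard model of sequential decisions under randomness \cite{puterman}. Their rewards and transition probabilities are seldom known exactly. Robust MDPs (e.g., \cite{iyengar,nilim,wkr}) protect against the worst parameters in a given set. Distributionally robust MDPs \cite{xumannor} treat the parameters as random, and protect against the worst distribution in an ``ambiguity set''. Yu and Xu \cite{yuxu} extended this approach to the ambiguity sets of \cite{wks}, which can describe moments and several modes, and solved the resulting problem by backward induction.

Backward induction works there because the ambiguity set is rectangular: nature picks a distribution for each state separately. As a result, nature is adverse at every state at once. Moreover, performance depends on the distribution only through its mean \cite[Lemma 1]{yuxu}, so variances and modes matter only by restricting that mean. Yet the main experiment of \cite{yuxu}, on a factory with many identical machines, judges a strategy also by the lower tail of its realized performance, as the percentile criterion \cite{delage} does. Controlling this tail calls for an ambiguity set that ties the states together, such as a ball around a nominal distribution of the whole parameter sequence.

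Little is known to be computable for such sets. Non-rectangular robust MDPs are NP-hard in general \cite{wkr}. Tractable cases rely on a factor structure \cite{goyal}, or on an adversary who spends a budget along the realized trajectory \cite{lightning,petersen,hansen}. For general sets, the polynomial-time method of \cite{likuhn} has an error that depends on the degree of non-rectangularity, and the exact recursion of \cite{lizhou} runs over a space of beliefs. A closely related formulation applies a risk measure to the expected return given the parameters \cite{lobo}. Benyamine et al.\ \cite{benyamine} prove that the only monotone law-invariant risk measures that then satisfy a Bellman equation are the infimum, the supremum and, for resampled parameters, the mean. They list the tractability of conditional value at risk (CVaR) and of entropic risk as unknown. Hau et al.\ \cite{rasr} recover a Bellman equation by changing the objective, so that it also penalizes the noise of a single trajectory.

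We keep the objective, and consider the setting in which each stage's parameters are observed at the end of that stage. This observation is immaterial in the rectangular model (Remark \ref{rem:rect}), but it is a real assumption here, and it is not made in \cite{benyamine}. The nominal distribution is finitely supported and independent across stages, and the total reward lies in $[0,1]$. With $n$ denoting the input length, our contributions are as follows.
\begin{enumerate}
\item We couple local probability and moment constraints, of the kind used in \cite{yuxu}, by one relative entropy budget $\rho$. An $\varepsilon$-optimal strategy can be computed in time $\mathrm{poly}(1/\varepsilon)\,n^{O(\lceil\rho/\varepsilon^2\rceil)}$ (Theorems \ref{thm:error} and \ref{thm:alg}). We know of no earlier approximation scheme for this problem.
\item Under the Exponential Time Hypothesis (ETH), the order of this exponent is optimal for $\varepsilon\le1/30$ if the nominal parameters may be correlated across states (Theorem \ref{thm:lower}). If they are independent, the exponent must still grow at least as $(\rho/\varepsilon^2)^{1/3}$ when $\varepsilon\to0$ (Theorem \ref{thm:indep}).
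\item For any law-invariant coherent criterion, the exponent is the number of fair signs whose average nature can bias by at most $\varepsilon$. This holds up to constant factors in the exponent and in $\varepsilon$, and the lower bound again assumes ETH and allows correlation (Theorem \ref{thm:general}). Thus CVaR admits an approximation scheme, while total variation, Hellinger and reverse relative entropy balls do not.
\end{enumerate}

The algorithm plans for $K$ copies of the system that share their parameters, and lets nature react to all of them. This restores backward induction. The main step shows that nature gains little by reacting: what she reveals about the copies is charged to her entropy budget, and biasing an average of $K$ independent returns is expensive.

Several ingredients are known. Pricing an entropy constraint is standard in robust control \cite{petersen,hansen}, and a search over the price is used in \cite{rasr}. Planning for a small sub-population is used in mean-field control \cite{motte,bayraktar,anand}, with more general interactions, no adversary, and bounds that depend on the discount factor. The underlying sampling idea is Maurey's \cite{pisier}. Our lower bounds use the sum-check protocol \cite{lfkn}, with fingerprints in the style of memory checking and streaming proofs \cite{blum,cormode}.

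Section \ref{sec:prelim} sets up the model. Section \ref{sec:finite} gives the algorithm and Section \ref{sec:lower} the lower bounds. Section \ref{sec:general} treats law-invariant ambiguity sets, and Section \ref{sec:infinite} the discounted infinite horizon. Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\Delta(X)$ for the set of distributions on a finite set $X$, and $\KL$ for relative entropy in nats. We use Gibbs' inequality: for $\beta>0$,
\begin{equation}\label{eq:gibbs}
\E_Q[X]+\beta\,\KL(Q\|P)\ \ge\ -\beta\log\E_P[e^{-X/\beta}],
\end{equation}
with equality when $dQ/dP$ is proportional to $e^{-X/\beta}$.

The MDP has stages $t=1,\dots,T$, finite state sets $S_1=\{s^{ini}\},S_2,\dots,S_{T+1}$, and finite action sets $A_s$. The parameters of stage $t$ are determined by a \emph{scenario} $\xi_t$ in a finite set $\Xi_t$. We write them as $p(s'|s,a,\xi_t)$ and $r(s,a,\xi_t)\in[0,1]$, and put $\xi=(\xi_1,\dots,\xi_T)$.

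\begin{assumption}\label{as:model}
\begin{enumerate}
\item For every $\xi$, the total reward lies in $[0,1]$ almost surely, whatever actions are taken.
\item The scenario $\xi_t$ is observed after the action of stage $t$ is chosen and before stage $t+1$.
\item The nominal distribution is $\mu=\bigotimes_t\mu_t$, where $\mu_t$ has full support on $\Xi_t$.
\end{enumerate}
\end{assumption}

A strategy $\pi$ may use the states and actions so far, the past scenarios $\xi_{<t}$, and private randomization. We denote by $u(\pi,\xi)$ its expected total reward when the scenario sequence is $\xi$.

Local information about the parameters is given by convex sets $\C_t\subseteq\Delta(\Xi_t)$.

\begin{assumption}[Input formats]\label{as:format}
The data are rational and come in one of two formats.
\begin{enumerate}
\item \emph{State-wise format.} Here $\xi_t=(\xi_s)_{s\in S_t}$, the parameters of state $s$ depend only on $\xi_s$, and $\mu_t=\bigotimes_s\mu_s$ with each $\mu_s$ listed explicitly. The set $\C_t$ consists of the distributions whose marginal at each $s$ lies in a given polytope $\C_s\ni\mu_s$.
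\item \emph{Joint format.} The distribution $\mu_t$ is listed explicitly, and $\C_t\ni\mu_t$ is a given polytope.
\end{enumerate}
Polytopes are described by linear inequalities.
\end{assumption}

On a finite support, probability bounds on confidence sets and bounds on expectations are linear inequalities. No nesting condition is needed. The joint format allows modes that affect many states at once. Both assumptions are in force throughout. We let $n$ be the input length, and let $M\ge2$ bound the number of states per stage, of actions per state, and of scenarios per list.

For $\rho>0$, define
\begin{align*}
\C_\infty&\triangleq\{\nu\ |\ \nu(\xi_t=\cdot\,|\,\xi_{<t})\in\C_t\text{ for all $t$, $\nu$-almost surely}\},\\
\C_\rho&\triangleq\{\nu\in\C_\infty\ |\ \KL(\nu\|\mu)\le\rho\}.
\end{align*}
Multiplying each conditional constraint by $\nu(\xi_{<t})$ makes it linear in $\nu$. Hence $\C_\infty$ is a polytope, and it contains $\mu$. Members of $\C_\rho$ may be dependent across states and stages. The problem we study is
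\begin{equation}\label{eq:V}
V\triangleq\max_\pi\ \min_{\nu\in\C_\rho}\ \E_\nu[u(\pi,\xi)].
\end{equation}
Both extrema are attained by compactness. Nature knows $\pi$, but her scenarios cannot react to the realized states.

When the local constraints are absent, \eqref{eq:V} gives a tail guarantee. If $\pi$ has worst-case value $w$, then $\mu(u(\pi,\xi)<w)<e^{-\rho}$. Otherwise, $\mu$ conditioned on this event would belong to $\C_\rho$ and give a value below $w$.

\section{Finite horizon distributionally robust MDPs}\label{sec:finite}

Consider $K$ \emph{replicas} of the system. They share the scenario $\xi_t$ and, given the scenario and their actions, move independently. Let $\bs=(s^1,\dots,s^K)$ and $\ba=(a^1,\dots,a^K)$ be their states and actions, and let $\bar R$ be the average of their total rewards.

\begin{definition}\label{def:replica}
Fix an integer $K\ge1$ and a price $\beta\ge0$.
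\begin{enumerate}
\item Put $v_{T+1}\triangleq0$. For $t\le T$ and $\bs\in S_t^K$, put
\begin{align}
G_t(\bs,\ba,\xi_t)&\triangleq\frac1K\sum_{i=1}^K r(s^i,a^i,\xi_t)+\sum_{\bs'}v_{t+1}(\bs')\prod_{i=1}^Kp(s'^i|s^i,a^i,\xi_t),\nonumber\\
v_t(\bs)&\triangleq\max_{\sigma\in\Delta(\prod_iA_{s^i})}\ \min_{q\in\C_t}\big\{\E_{\ba\sim\sigma,\,\xi_t\sim q}[G_t(\bs,\ba,\xi_t)]+\beta\,\KL(q\|\mu_t)\big\}.\label{eq:bellman}
\end{align}
Write $v^{K,\beta}\triangleq v_1(s^{ini},\dots,s^{ini})$.
\item The objective in \eqref{eq:bellman} is continuous, affine in $\sigma$ and convex in $q$, so it has a saddle point. Fix one, and call it $(\sigma_t(\bs),q_t(\bs))$.
\item The \emph{replica strategy} $\pi^{K,\beta}$ picks $I$ uniformly from $\{1,\dots,K\}$ and treats the real system as replica $I$. At stage $t$ it draws $\ba\sim\sigma_t(\bs)$ and plays $a^I$. After observing $\xi_t$, it simulates the transitions of the other replicas.
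\end{enumerate}
\end{definition}

The following theorem is our main positive result. Its error bound involves neither the horizon nor the size of the model.

\begin{theorem}\label{thm:error}
For every $K\ge1$ and $\rho>0$:
\begin{enumerate}
\item For all $\beta\ge0$, we have $\min_{\nu\in\C_\rho}\E_\nu[u(\pi^{K,\beta},\xi)]\ge v^{K,\beta}-\beta\rho$.
\item There is $\beta^*\in[0,1/\rho]$ such that, for all positive $\beta\ge\beta^*$,
\begin{equation}\label{eq:error}
v^{K,\beta}-\beta\rho\ \ge\ V-(\beta-\beta^*)\rho-\frac1{8\beta K}.
\end{equation}
\end{enumerate}
Consequently,
$$V-\sqrt{\frac{\rho}{2K}}\ \le\ \sup_{\beta>0}\{v^{K,\beta}-\beta\rho\}\ \le\ V.$$
\end{theorem}

\begin{IEEEproof}
Define the penalized performance
$$W_\beta(\pi)\triangleq\min_{\nu\in\C_\infty}\{\E_\nu[u(\pi,\xi)]+\beta\,\KL(\nu\|\mu)\}.$$
We first show that the replica strategy achieves $v^{K,\beta}$ under this criterion. We then show that no strategy achieves much more, and finish by Lagrangian duality.

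\begin{lemma}\label{lem:safe}
For $\beta\ge0$, we have $W_\beta(\pi^{K,\beta})\ge v^{K,\beta}$.
\end{lemma}

\begin{IEEEproof}
The joint law of the replicas given $\xi$ does not depend on $I$. Hence $u(\pi^{K,\beta},\xi)=\E[\bar R\,|\,\xi]$. Let $\xi\sim\nu\in\C_\infty$, and condition on $\xi_{<t}$ and on the history of the replicas up to $\bs_t$. Then $\ba_t$ and $\xi_t$ are independent, with laws $\sigma_t(\bs_t)$ and $\nu(\cdot|\xi_{<t})\in\C_t$. If $\bar r_t$ is the average reward of stage $t$, then \eqref{eq:bellman} gives
$$\E[\bar r_t+v_{t+1}(\bs_{t+1})]+\beta\,\E\big[\KL(\nu(\cdot|\xi_{<t})\|\mu_t)\big]\ge\E[v_t(\bs_t)].$$
Sum over $t$. By the chain rule, the entropy terms add up to $\beta\,\KL(\nu\|\mu)$.
\end{IEEEproof}

\begin{lemma}\label{lem:tight}
For $\beta>0$ and every strategy $\pi$, we have $W_\beta(\pi)\le v^{K,\beta}+1/(8\beta K)$.
\end{lemma}

\begin{IEEEproof}
Let each replica follow its own independent copy of $\pi$. Let $\Lambda(\mathbf h|\xi)$ be the probability of the $K$ trajectories $\mathbf h$ when the scenario sequence is fixed to $\xi$. Under $\Lambda(\cdot|\xi)$, the $K$ total rewards are independent, lie in $[0,1]$, and have mean $u(\pi,\xi)$. Define
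$$P(\xi,\mathbf h)\triangleq\Lambda(\mathbf h|\xi)\prod_t\mu_t(\xi_t),\qquad Q(\xi,\mathbf h)\triangleq\Lambda(\mathbf h|\xi)\prod_tq_t(\bs_t)(\xi_t).$$
Thus $Q$ is the law of the process in which nature sees $\bs_t$ and draws $\xi_t$ from $q_t(\bs_t)$.

The saddle point property gives, for every $\bs$ and $\ba$,
$$\E_{\xi_t\sim q_t(\bs)}[G_t(\bs,\ba,\xi_t)]+\beta\,\KL(q_t(\bs)\|\mu_t)\le v_t(\bs).$$
Since $\Lambda$ cancels in $Q/P$, we also have $\KL(Q\|P)=\sum_t\E_Q[\KL(q_t(\bs_t)\|\mu_t)]$. Taking expectations and summing over $t$ yields
\begin{equation}\label{eq:super}
\E_Q[\bar R]+\beta\,\KL(Q\|P)\le v^{K,\beta}.
\end{equation}

Let $\nu$ be the marginal law of $\xi$ under $Q$. Then $\nu(\cdot|\xi_{<t})=\E_Q[q_t(\bs_t)\,|\,\xi_{<t}]$, which lies in the convex set $\C_t$. So $\nu\in\C_\infty$. Now apply the chain rule in the other order, with all of $\xi$ first:
\begin{equation}\label{eq:chain}
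\KL(Q\|P)=\KL(\nu\|\mu)+\E_\nu\big[\KL(Q(\cdot|\xi)\,\|\,\Lambda(\cdot|\xi))\big].
\end{equation}
The last term is what nature pays for reacting to the replicas. For each $\xi$ in the support of $\nu$, inequality \eqref{eq:gibbs} and Hoeffding's lemma give
\begin{align*}
\E_Q[\bar R\,|\,\xi]+\beta\,\KL(Q(\cdot|\xi)\,\|\,\Lambda(\cdot|\xi))&\ge-\beta\log\E_{\Lambda(\cdot|\xi)}[e^{-\bar R/\beta}]\\&\ge u(\pi,\xi)-\frac1{8\beta K}.
\end{align*}
Average over $\nu$ and combine with \eqref{eq:super} and \eqref{eq:chain}. We obtain
$$v^{K,\beta}\ge\E_\nu[u(\pi,\xi)]+\beta\,\KL(\nu\|\mu)-\frac1{8\beta K}\ge W_\beta(\pi)-\frac1{8\beta K},$$
as claimed.
\end{IEEEproof}

Part 1 follows from Lemma \ref{lem:safe}. For part 2, let $\pi^*$ attain \eqref{eq:V}. Its inner problem is convex, and $\mu$ satisfies the entropy constraint strictly. Hence there is a multiplier $\beta^*\ge0$ with $V=W_{\beta^*}(\pi^*)-\beta^*\rho$. Since $V\ge0$ and $W_{\beta^*}(\pi^*)\le1$, we have $\beta^*\le1/\rho$. As $W_\beta(\pi^*)$ is nondecreasing in $\beta$, Lemma \ref{lem:tight} gives \eqref{eq:error}. The last claim follows from part 1 and the choice $\beta=\beta^*+(8\rho K)^{-1/2}$.
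\end{IEEEproof}

We next turn to computation.

\begin{theorem}\label{thm:alg}
Let $\rho>0$ and $\varepsilon\in(0,1)$ be rational, and let $K=\lceil\rho/\varepsilon^2\rceil$. In either format, a deterministic algorithm running in time $\mathrm{poly}(n,1/\varepsilon)\,M^{O(K)}$ finds a strategy $\pi$ and a number $\hat V$ with
$$V-\varepsilon\le\hat V\le\min_{\nu\in\C_\rho}\E_\nu[u(\pi,\xi)]\le V.$$
\end{theorem}

\begin{IEEEproof}
If $\rho<\varepsilon^2$, solve the ordinary MDP with the mean parameters of $\mu$ and subtract $\varepsilon$ from its value. This suffices by Pinsker's inequality. So let $\rho\ge\varepsilon^2$.

We try the prices $\beta_j=j\varepsilon/(2\rho)$ for $1\le j\le\lceil2/\varepsilon\rceil$, all of which are at most $2/\varepsilon^2$. One of them lies in $[\beta^*,\beta^*+\varepsilon/(2\rho)]$. For that price, the loss in \eqref{eq:error} is at most $\varepsilon/2+\rho/(4\varepsilon K)\le3\varepsilon/4$.

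For each price there are at most $TM^K$ updates \eqref{eq:bellman}, and $\sigma$ has at most $M^K$ entries. In the joint format, $q$ has at most $M$ entries. In the state-wise format, $G_t(\bs,\ba,\cdot)$ depends only on the scenarios of the occupied states. Replace $q$ by the product of its joint marginal on these states with $\mu_s$ at all other states. This keeps $q$ in $\C_t$, leaves $\E[G_t]$ unchanged, and does not increase the relative entropy. So $M^K$ entries suffice for $q$.

On a uniform grid of mesh $h$ in $[0,1]$, the chords of $x\log x$ approximate it within $h$. Replace each such term of $\KL(q\|\mu_t)$ by the maximum of these chords, and round all coefficients to accuracy $h$. This changes the objective by $O(\beta M^Kh)$. The inner problem is now a linear program, and dualizing it turns \eqref{eq:bellman} into a single linear program.

Put $\delta=\varepsilon/(4T)$. Taking $1/h=\mathrm{poly}(T,1/\varepsilon,M^K)$ and rounding down, we obtain a distribution $\sigma$ and a number that $\sigma$ guarantees and that is within $\delta$ of the exact update. The rounding keeps all bit lengths polynomial. The proof of Lemma \ref{lem:safe} applies unchanged to these numbers. Since the update is nonexpansive in the maximum norm, the errors add up to at most $T\delta=\varepsilon/4$. We output the strategy and the guarantee for the best price.
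\end{IEEEproof}

\begin{example}[Why one replica is not enough]
Let the initial state lead uniformly to $m$ states, each paying a fair $0$--$1$ reward. Take $\rho=\log2$ and no local constraints. If all rewards equal one common coin, then $V=0$. If they are independent, then \eqref{eq:gibbs} and Hoeffding's lemma give $V\ge\frac12-\sqrt{\rho/(2m)}$. The two models have the same state-wise marginals. With $K=1$, nature can set the one occupied reward to zero at cost $\log 2$, so the recursion certifies nothing above $0$ in either model.
\end{example}

\begin{remark}[The rectangular model]\label{rem:rect}
In the state-wise format, \eqref{eq:bellman} with $K=1$ and $\beta=0$ is the S-robust recursion of \cite{xumannor,yuxu}. By Lemma \ref{lem:safe}, its value is guaranteed against $\C_\infty$. The product of the state-wise minimizers holds every strategy to this value, by the argument for \eqref{eq:super}. Thus \eqref{eq:V} moves from the nominal problem to the finitely supported version of the problem of \cite{yuxu} as $\rho$ grows, and at both ends observing the parameters has no effect.
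\end{remark}

\begin{remark}[A factory of machines]
If $K$ real machines share the parameters, they can serve as the replicas. The rule $\sigma_t(\bs)$ then needs only their states, so their average reward has the same guarantee without any observation of the parameters. A larger factory can be run as separate groups of $K$ machines.
\end{remark}

\section{Lower bounds on the computation}\label{sec:lower}

We use ETH in the following form, which follows from the sparsification lemma \cite{ipz} and the reduction of \cite{tovey}. There is $\delta_0>0$ such that no algorithm decides in time $O(2^{\delta_0N})$ the satisfiability of CNF formulas on $N$ variables with at most three literals per clause and three occurrences per variable. Both theorems below hold without local constraints, that is, with $\C_t=\Delta(\Xi_t)$.

\begin{theorem}\label{thm:lower}
Under ETH there are constants $c,C>0$ with the following property. For every fixed $\varepsilon\le1/30$ and $\rho\ge C\varepsilon^2$, no algorithm approximates $V$ within $\varepsilon$ in the joint format in time $O(n^{c\rho/\varepsilon^2})$.
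\end{theorem}

\begin{theorem}\label{thm:indep}
Under ETH there is a constant $c>0$ with the following property. For every fixed $\rho>0$ and every fixed $\varepsilon$ small enough in terms of $\rho$, no algorithm approximates $V$ within $\varepsilon$ in the state-wise format in time $O(n^{c(\rho/\varepsilon^2)^{1/3}})$. In particular, time $f(\varepsilon)\,\mathrm{poly}(n)$ is impossible for any function $f$.
\end{theorem}

In both proofs the decision maker is the prover in an interactive proof. One branch of the MDP is the verifier, which has too few states to remember its random challenges. The other branches, called registers, each hold a share of the challenges. A trajectory visits only one branch, but the common distribution $\nu$ links them, and it punishes false statements about the challenges.

\subsection{The protocol}

Fix an integer $k$. Asymptotics are for $N\to\infty$ with $k$ fixed. Let $\Phi$ be a formula as above, with $\#\Phi$ satisfying assignments. Let $\F$ be the field of prime order $m\in[N^2,2N^2]$. Call $(\Phi,m)$ \emph{true} if $m$ divides $\#\Phi$, and \emph{false} otherwise.

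Split the variables into $\ell$ blocks of size $b=\lceil\frac12\log_2N\rceil$, where $\ell\le N/b+k$ is a multiple of $k$. Padding with dummy variables multiplies $\#\Phi$ by a power of two, which does not affect truth. Identify the assignments of one block with $B=\{0,\dots,2^b-1\}\subset\F$. Interpolate the indicator of each clause by a polynomial in its at most three blocks, of degree less than $2^b$ in each. The product $F$ of these polynomials has degree at most $d=3b2^b$ in each block, and $\sum_{x\in B^\ell}F(x)=\#\Phi$ in $\F$.

The verifier runs the sum-check protocol \cite{lfkn} with one change. It learns a challenge only through a \emph{read}, in which the prover announces the value and may lie. Put $\tau_0=0$. Round $i=1,\dots,\ell$ has three steps.
\begin{enumerate}
\item The prover sends a polynomial $g_i$ of degree at most $d$. The verifier checks that $\sum_{x\in B}g_i(x)=\tau_{i-1}$.
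\item A uniform challenge $z_i\in\F$ is drawn, and the prover sees it.
\item The verifier reads $z_i$, sets $\tau_i=g_i(z_i)$, and forgets $g_i$, $z_i$ and $\tau_{i-1}$.
\end{enumerate}
Finally, the verifier computes $F(z_1,\dots,z_\ell)$ clause by clause, with at most three reads per clause. It accepts if the result is $\tau_\ell$ and all checks passed.

\begin{lemma}\label{lem:protocol}
The verifier uses $o(N)$ bits of memory and $O(N)$ reads, and $m^{\ell}\le2^{4N+o(N)}$. If $(\Phi,m)$ is true, some prover who never lies in a read is accepted for all challenges. If it is false, then for every prover the probability of acceptance with no lie in any read is $o(1)$.
\end{lemma}

\begin{IEEEproof}
The memory is $O(d\log m)=O(\sqrt N\log^2N)$. There are at most $3N$ clauses, and $\ell\log_2m\le4N+o(N)$. Define
$$g_i^*(x)=\sum_{x'\in B^{\ell-i}}F(z_1,\dots,z_{i-1},x,x').$$
In the true case, the prover sends $g_i=g_i^*$. In the false case, the first check forces $g_1\ne g_1^*$. Suppose all reads are correct. If $g_i(z_i)\ne g_i^*(z_i)$, then the next check forces $g_{i+1}\ne g_{i+1}^*$, or the final check fails if $i=\ell$. So acceptance requires a round with $g_i\ne g_i^*$ and $g_i(z_i)=g_i^*(z_i)$. This has probability at most $\ell d/m=O(N^{-1/2})$.
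\end{IEEEproof}

\begin{lemma}\label{lem:eth}
Assume ETH, and let $k\ge10/\delta_0$. Suppose that each $(\Phi,m)$ is mapped to an instance in time $O(2^{9N/k})$. Then no algorithm distinguishes the true instances from the false ones in time $O(n^{\delta_0k/10})$.
\end{lemma}

\begin{IEEEproof}
A positive $\#\Phi\le2^N$ has at most $N$ prime factors, while $[N^2,2N^2]$ contains more than $N$ primes for large $N$. So $\Phi$ is unsatisfiable exactly when $(\Phi,m)$ is true for all these primes. Testing all of them would take time $\mathrm{poly}(N)\,2^{0.9\delta_0N}$.
\end{IEEEproof}

\subsection{Parameters correlated across states}

\begin{lemma}\label{lem:joint}
For large $N$, one can build in time $O(2^{9N/k})$ an instance in the joint format with the following properties. There is a function $H(\xi)$ that under $\mu$ is an average of $2k$ independent fair signs, and:
\begin{enumerate}
\item If $(\Phi,m)$ is true, some strategy has $u(\pi,\xi)=\frac12$ for all $\xi$.
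\item If it is false, then for every $\pi$ there is a constant $\kappa\ge\frac1{10}$ with $\E_\mu[u(\pi,\xi)\,|\,H]\le\frac12-\kappa H$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The initial state leads to the verifier with probability $\frac12$, and to each of $2k$ registers with probability $\frac1{4k}$. The states of a branch are the possible contents of its memory. The prover's messages are the actions in the verifier branch, and registers have a single action. All branches follow the same schedule of stages. Each challenge is the scenario of one stage, and every $\mu_t$ is uniform.

\emph{Storage.} Arrange the challenges in $\ell/k$ rows of length $k$, with zeros in place of those not yet drawn. For $w\in\F^k$ and $1\le j\le2k$, put $w[j]=\sum_{i=1}^kw_ij^{i-1}$. This is a Reed--Solomon code: two distinct vectors agree at fewer than $k$ indices $j$. Register $j$ stores $w[j]$ for every row $w$. By linearity, it can update this value when a challenge is drawn.

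\emph{Reads.} The verifier keeps a checksum $\hat y\in\F^k$, initially zero. In a read, the action is a claimed value $\hat w$ of the whole current row $w$ containing the required challenge. The verifier takes the challenge from $\hat w$. The scenario of this stage is a uniform $\eta\in\F$, and the verifier adds $\eta\hat w$ to $\hat y$. Register $j$ adds $\eta\,w[j]$ to a checksum of its own. It therefore holds $y[j]$, where $y$ is the sum of the vectors $\eta w$ over all reads.

A read changes $\hat y-y$ by $\eta(\hat w-w)$, and $\hat w$ is chosen before $\eta$ is seen. If $\hat y\ne y$ or $\hat w\ne w$, at most one value of $\eta$ makes the new difference zero. So the probability of a lie followed by $\hat y=y$ at the end is $O(N/m)$. Let $A$ be the event of acceptance. In the false case, Lemma \ref{lem:protocol} gives
\begin{equation}\label{eq:sound}
\Pr(A\text{ and }\hat y=y)=o(1).
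\end{equation}
Here and below, the verifier's variables are taken conditionally on entering its branch.

\emph{Tests.} The last $2k$ stages are indexed by $j$ and involve no choices. The scenario of test $j$ is a uniformly random affine function over $\F_2$ of the binary expansion of an element of $\F$. Written in signs, it is a map $h_j:\F\to\{-1,1\}$ with fair and pairwise independent values. In test $j$, register $j$ earns $(1-h_j(y[j]))/2$, and an accepting verifier earns $(1+h_j(\hat y[j]))/(4k)$. All other rewards are zero, so every total reward lies in $[0,1]$. Put
$$H=\frac1{2k}\sum_jh_j(y[j]),\qquad\hat H=\frac1{2k}\sum_jh_j(\hat y[j]).$$
Adding up the branches gives
\begin{equation}\label{eq:payoff}
u(\pi,\xi)=\tfrac14(1-H)+\tfrac14\,\E[\mathbf 1_A(1+\hat H)\,|\,\xi].
\end{equation}

In the true case, the honest prover ensures $A$ and $\hat H=H$, which proves part 1.

For part 2, condition on everything before the tests. The signs $h_j(y[j])$ are then independent and fair, so $H$ is independent of this conditioning. Given also $H$, the mean of $h_j(\hat y[j])$ equals $H$ if $\hat y[j]=y[j]$, by symmetry. Otherwise it equals $0$, by pairwise independence. Let $D$ be the fraction of indices $j$ with $\hat y[j]=y[j]$. Then \eqref{eq:payoff} gives
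$$\E_\mu[u(\pi,\xi)\,|\,H]=\frac{1+\Pr(A)}4-\kappa H,\qquad\kappa=\frac{1-\E[\mathbf 1_AD]}4.$$
Since $D<\frac12$ whenever $\hat y\ne y$, equation \eqref{eq:sound} gives $\kappa\ge\frac18-o(1)$.

Finally, there are $O(N)$ stages. Each has $2^{4N/k+o(N)}$ states, $2^{o(N)}$ actions per state and $O(m)$ scenarios. The full transition tables can therefore be written in time $2^{8N/k+o(N)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Put $\theta=30\varepsilon\le1$ and $k=\lfloor\rho/(2\theta^2)\rfloor$, and apply Lemma \ref{lem:joint}. In the true case, $V\ge\frac12$. In the false case, let $\nu$ have density $\prod_j(1+\theta h_j(y[j]))$ with respect to $\mu$. This density is a function of $H$. Also $\E_\nu[H]=\theta$ and $\KL(\nu\|\mu)\le2k\theta^2\le\rho$. Hence every strategy satisfies
$$\E_\nu[u(\pi,\xi)]\le\tfrac12-\tfrac{\theta}{10}=\tfrac12-3\varepsilon.$$
An approximation within $\varepsilon$ thus distinguishes the two cases. If $C$ is large enough, then $k\ge10/\delta_0$ and $k\ge\rho/(3600\varepsilon^2)$, and Lemma \ref{lem:eth} completes the proof.
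\end{IEEEproof}

\subsection{Parameters independent across states}

In the state-wise format, different branches cannot share a random value. We let each register draw its own values, and let the prover relay them.

\begin{IEEEproof}[Proof of Theorem \ref{thm:indep}]
The initial state leads to the verifier with probability $\frac12$, and to each of $k$ registers with probability $\frac1{2k}$. Each register draws and stores $\ell/k$ of the challenges.

To make a register draw a value, give each of its states in that stage an independent uniform scenario, which determines the successor of that state. Given the past scenarios, the register is in one definite state, and the drawn value is the scenario of that state. This value is uniform and independent of the past. The prover sees it after the stage.

\emph{Reads.} Register $j$ keeps a digest $y_j\in\F^2$, and the verifier keeps its own version $\hat y_j$. Both start at zero. To read a challenge $z$ of register $j$, the prover announces $\hat z$. The register then draws $\eta\in\F$, and the prover announces $\hat\eta$. The register replaces $y_j$ by
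$$(\eta,\ y_{j,1}+\eta\,y_{j,2}+\eta^2z),$$
and the verifier applies the same rule to $\hat\eta,\hat y_j,\hat z$. Suppose that $(\hat y_j,\hat z)\ne(y_j,z)$. Then the new digests agree only if $\hat\eta=\eta$ and $\eta$ is a root of a fixed nonzero polynomial of degree at most two. This has probability at most $2/m$.

\emph{Shortening.} After the protocol, regard each digest as a bit string, and repeat the following step while its length $L$ is at least $64$. Fix a prime $m'\in[L^3,2L^3]$. The register draws $\eta$ modulo $m'$. Its new digest consists of $\eta$ and the value at $\eta$, modulo $m'$, of the polynomial whose coefficients are the bits of the old digest. The verifier does the same with an announced $\hat\eta$.

The new length is at most $6\log_2L+4<L$. Distinct digests become equal with probability at most $L/m'\le L^{-2}$, and these probabilities add up to at most $\sum_{L\ge64}L^{-2}\le1/63$. After padding, the final digests lie in a set $Y$ of constant size $J=2^{63}$.

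In the false case, apply these bounds to the register of the first false read, and use Lemma \ref{lem:protocol}. For large $N$, with probability at least $\frac12$ the verifier either rejects or ends with $\hat y_j\ne y_j$ for some $j$.

\emph{Test.} The last stage has states $(j,y)$ for $j\le k$ and $y\in Y$, which pay independent fair $0$--$1$ rewards $X_{j,y}$. Register $j$ moves to $(j,y_j)$. An accepting verifier moves uniformly to one of the $k(J-1)$ states $(j,y)$ with $y\ne\hat y_j$. A rejecting verifier moves to an extra state, and all other rewards are zero. As before, the instance can be written in time $2^{8N/k+o(N)}$. In the true case, the honest prover has $u(\pi,\xi)=Z$, where
$$Z\triangleq\frac1{2k}\sum_{j=1}^k\Big(X_{j,y_j}+\frac1{J-1}\sum_{y\ne y_j}X_{j,y}\Big).$$

For $x>0$, let $\nu^*$ have density proportional to $e^{-2kxZ}$ with respect to $\mu$. The conditional law of $Z$ given the earlier scenarios does not depend on them. So $\nu^*$ leaves their law unchanged, and the probability bound above remains valid. Put $f(x)=1/(1+e^x)$ and $x'=x/(J-1)$. Under $\nu^*$ the rewards are conditionally independent, with mean $f(x)$ at the states $(j,y_j)$ and mean $f(x')$ at the other states $(j,y)$. Hence
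$$\KL(\nu^*\|\mu)=k\,[\psi(x)+(J-1)\psi(x')],$$
where $\psi(x)$ is the relative entropy of a coin of mean $f(x)$ from a fair coin.

We have $\psi'(x)=xf(x)(1-f(x))$, so $\psi(x)\le x^2/8$. Also $\psi(1)>0.1$. For $k\ge10\rho$, we can therefore choose $x\le1$ with $\KL(\nu^*\|\mu)=\rho$. Then $\rho\le kx^2/4$. Since $|f'|>0.19$ on $[0,1]$,
$$\Gamma\triangleq f(x')-f(x)\ \ge\ \frac x6\ \ge\ \frac13\sqrt{\frac\rho k}.$$

Put $V_0=\E_{\nu^*}[Z]=\frac12(f(x)+f(x'))$, a constant that depends only on $k$ and $\rho$. By \eqref{eq:gibbs} and its equality case, $\nu^*$ minimizes $\E_\nu[Z]$ over $\C_\rho$. So $V\ge V_0$ in the true case.

In the false case, evaluate any strategy under $\nu^*$. Registers earn $f(x)$ in expectation, and an accepting verifier with correct digests earns $f(x')$. A verifier that rejects or has a wrong digest earns less by at least $\Gamma/(kJ)$. Therefore
$$V\le V_0-\frac{\Gamma}{4kJ}\le V_0-\frac{\sqrt\rho}{12Jk^{3/2}}.$$
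Take $k=\lfloor(\rho/(36J\varepsilon)^2)^{1/3}\rfloor$, so that the gap is at least $3\varepsilon$. A fixed rational threshold then separates $\varepsilon$-approximations in the two cases. For small $\varepsilon$ we have $k\ge\max\{10\rho,10/\delta_0\}$, and Lemma \ref{lem:eth} applies.
\end{IEEEproof}

\section{Law-invariant ambiguity sets}\label{sec:general}

We now drop the local constraints, and replace the entropy ball by a general law-invariant ambiguity set. We describe such a set by its worst-case expectation.

\begin{definition}
A \emph{law-invariant coherent criterion} is a real functional $\R$ of the distribution of a finitely-valued random variable, such that:
\begin{enumerate}
\item $X\le X'$ implies $\R(X)\le\R(X')$.
\item $\R(aX+b)=a\R(X)+b$ for $a\ge0$ and real $b$.
\item $\R(X+X')\ge\R(X)+\R(X')$.
\item $\R(\E[X|X'])\ge\R(X)$.
\end{enumerate}
\end{definition}

The negative of every law-invariant coherent risk measure on an atomless space has these properties \cite{follmer}. The problem is now $V_\R\triangleq\sup_\pi\R(u(\pi,\xi))$ with $\xi\sim\mu$. Let $H_K$ be the average of $K$ independent fair signs, and define
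$$\omega(K)\triangleq-\R(H_K),\qquad K_\R(\varepsilon)\triangleq\inf\{K\ge1\ |\ \omega(K)\le\varepsilon\},$$
with $\inf\emptyset=\infty$. Thus $\omega(K)$ is the largest bias that nature can give to an average of $K$ signs. By property 4, it is nonnegative and nonincreasing.

\begin{theorem}\label{thm:general}
Fix a law-invariant coherent criterion $\R$ and $\varepsilon>0$.
\begin{enumerate}
\item If $K=K_\R(\varepsilon/3)$ is finite, then in either format one can compute an $\varepsilon$-optimal strategy, and $V_\R$ within $\varepsilon$, in time $O(n^{CK})$.
\item Assume ETH, and let $K$ be any integer with $C\le K<K_\R(30\varepsilon)$. Then no algorithm approximates $V_\R$ within $\varepsilon$ in the joint format in time $O(n^{cK})$.
\end{enumerate}
The constants $c,C>0$ do not depend on $\R$ or $\varepsilon$. Hence, under ETH, $V_\R$ can be approximated in polynomial time to every fixed accuracy in the joint format if and only if $\omega(K)\to0$.
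\end{theorem}

\begin{IEEEproof}
For part 2, apply Lemma \ref{lem:joint} with $k=\lfloor K/2\rfloor$. In the true case, $V_\R\ge\frac12$. In the false case, properties 1, 2 and 4 and the symmetry of $H$ give
$$\R(u(\pi,\xi))\le\R(\tfrac12-\kappa H)=\tfrac12-\kappa\,\omega(2k)\le\tfrac12-3\varepsilon.$$
Now use Lemma \ref{lem:eth}.

For part 1, we maximize $\R(\bar R)$ over joint strategies of $K$ replicas under $\mu$. As in Definition \ref{def:replica}, every joint strategy yields a strategy $\pi$ with $u(\pi,\xi)=\E[\bar R|\xi]$. Hence $\R(u(\pi,\xi))\ge\R(\bar R)$.

Conversely, let the replicas follow independent copies of a given $\pi$, with total rewards $R_i$, and write $u=u(\pi,\xi)$. Given $\xi$ and the $R_i$, draw independent signs with means $R_i-u\in[-1,1]$. Given $\xi$ alone, these signs are independent and fair. So $\bar R-u$ is a conditional expectation of a copy of $H_K$, and
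$$\R(\bar R)\ge\R(u)+\R(\bar R-u)\ge\R(u)-\omega(K).$$
Thus the replica problem has value at least $V_\R-\omega(K)$.

To solve it, we need a continuity bound. Let $L\ge K$, and let $E$ be the event $H_L=-1$. Then $\E[H_L|\mathbf 1_E]\le2^{1-L}-\mathbf 1_E$, so
\begin{equation}\label{eq:cont}
\R(-\mathbf 1_E)\ge-\omega(K)-2^{1-L}.
\end{equation}
By law invariance and monotonicity, \eqref{eq:cont} holds for every event $E$ of probability at most $2^{-L}$.

Fix $\delta>0$ with $1/\delta$ an integer. Round the average reward of each stage down to a multiple of $\delta/T$, and add the running sum to the state, as is usual for CVaR \cite{bauerleott}. Round the final sum down to a multiple of $\delta$, and call it $X$. Then $\bar R-2\delta\le X\le\bar R$.

Since the stages are independent under $\mu$, the augmented process is an ordinary MDP. It can be written down in time $\mathrm{poly}(n,1/\delta)M^{O(K)}$, because in the state-wise format only the occupied states matter. The attainable laws of $X$ form a linear image of its occupancy polytope, and each is attained by a Markovian randomized strategy \cite[Sec.~5.5]{puterman}.

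Call a law on $\{0,\delta,\dots,1\}$ a \emph{target} if its distribution function takes values that are multiples of $\delta2^{-L}$. There are finitely many targets, independently of the input. Their values under $\R$, rounded down to multiples of $\delta$, form a fixed table. For each target, test by linear programming whether some attainable law stochastically dominates it. Output the largest table entry among the targets that pass, together with a dominating strategy.

This strategy achieves at least the reported number. Conversely, take any attainable $X$, and round its distribution function up to obtain a target $X'$. Under the quantile coupling, $X-\mathbf 1_E\le X'\le X$ for an event $E$ of probability at most $2^{-L}$. By \eqref{eq:cont}, the reported number is therefore at least
$$V_\R-2\omega(K)-3\delta-2^{1-L}.$$
This is at least $V_\R-\varepsilon$ for suitable constants $\delta$ and $L$.
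\end{IEEEproof}

\begin{example}[CVaR]
Let $\R(X)$ be the minimum of $\E_\nu[X]$ over $d\nu/d\mu\le1/\alpha$, where $0<\alpha\le\frac12$. Such $\nu$ satisfy $\KL(\nu\|\mu)\le\log(1/\alpha)$, so \eqref{eq:gibbs} and Hoeffding's lemma give $\omega(K)\le\sqrt{2\log(1/\alpha)/K}$.

For the converse, there is an absolute $c_1\in(0,1)$ such that $\Pr(H_K\ge c_1\min\{1,t/\sqrt K\})\ge c_1e^{-t^2/c_1}$ for all $t>0$ \cite{montgomery}. If $\alpha\le c_1^2$, take $t^2=\frac{c_1}2\log(1/\alpha)$, so that this probability is at least $\alpha$. Otherwise, use $\omega(K)\ge\E|H_K|\ge1/\sqrt{2K}$. Hence $\omega(K)$ has order $\min\{1,\sqrt{\log(1/\alpha)/K}\}$. Under ETH, the optimal exponent in the joint format thus has order $\log(1/\alpha)/\varepsilon^2$ for small $\varepsilon$.
\end{example}

\begin{example}[$\phi$-divergence balls]
Let $\phi$ be convex on $[0,\infty)$ and finite on $(0,\infty)$, with $\phi(1)=0$. For $\rho>0$, put
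$$\R(X)=\inf\{\E[gX]\ |\ g\ge0,\ \E[g]=1,\ \E[\phi(g)]\le\rho\}.$$
Law invariance and property 4 follow from Jensen's inequality, and the other properties are immediate.

If $\phi(x)/x\to\infty$, the feasible densities are uniformly integrable. Since $|H_K|\le1$ and $\E|H_K|\to0$, we get $\omega(K)\to0$, and an approximation scheme exists.

Otherwise, $\phi$ is Lipschitz on $[\frac12,\infty)$, say with constant $a>0$. Give weight $\theta=\min\{\frac12,\rho/(2a)\}$ to the outcome $H_K=-1$ and weight $1-\theta$ to the nominal law. The density $g$ of this mixture has $\E[\phi(g)]\le a\,\E|g-1|\le\rho$. So $\omega(K)\ge\theta$ for all $K$, and under ETH no scheme exists in the joint format. This covers total variation, Hellinger and reverse relative entropy balls of any positive radius.
\end{example}

\section{Infinite horizon distributionally robust MDPs}\label{sec:infinite}

Suppose that the same states, actions, nominal distribution and local constraints are used at every stage $t=1,2,\dots$, with a new scenario at each stage. For $\gamma\in(0,1)$, the total reward is $(1-\gamma)\sum_t\gamma^{t-1}r(s_t,a_t,\xi_t)$. A distribution of the infinite sequence is admissible if, for each $T$, its marginal on the first $T$ stages lies in the corresponding set $\C_\rho$.

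\begin{theorem}\label{thm:infinite}
In this model, an $\varepsilon$-optimal strategy can be computed in time
$$\mathrm{poly}\big(n,1/\varepsilon,1/(1-\gamma)\big)\,M^{O(\lceil\rho/\varepsilon^2\rceil)}.$$
\end{theorem}

\begin{IEEEproof}
Let $T=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$, so that the reward after stage $T$ lies in $[0,\varepsilon/2]$. Every admissible distribution restricts to a member of $\C_\rho$. Conversely, every member of $\C_\rho$ extends to an admissible distribution by appending independent nominal scenarios. So truncation lowers the worst-case value of each strategy by an amount in $[0,\varepsilon/2]$. Apply Theorem \ref{thm:alg} to the truncated problem with accuracy $\varepsilon/2$, and act arbitrarily after stage $T$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We considered distributionally robust MDPs with observed parameters, a finitely supported and stage-wise independent nominal distribution, and an ambiguity set that couples all states and stages. For an entropy budget $\rho$, backward induction on $\lceil\rho/\varepsilon^2\rceil$ replicas solves the problem within $\varepsilon$. Under ETH, the resulting exponent has the optimal order in the joint format, and the same construction identifies which law-invariant ambiguity sets admit an approximation scheme. In the state-wise format, our bounds leave the exponent between $(\rho/\varepsilon^2)^{1/3}$ and $\rho/\varepsilon^2$. Our results do not cover a single system whose parameters are never observed, or parameters that are drawn once and reused at later stages.

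\begin{thebibliography}{99}
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{iyengar} G. N. Iyengar, ``Robust dynamic programming,'' \emph{Math. Oper. Res.}, vol. 30, 2005.
\bibitem{nilim} A. Nilim and L. El Ghaoui, ``Robust control of Markov decision processes with uncertain transition matrices,'' \emph{Oper. Res.}, vol. 53, 2005.
\bibitem{wkr} W. Wiesemann, D. Kuhn, and B. Rustem, ``Robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{xumannor} H. Xu and S. Mannor, ``Distributionally robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 37, 2012.
\bibitem{yuxu} P. Yu and H. Xu, ``Distributionally robust counterpart in Markov decision processes,'' arXiv:1501.07418, 2015.
\bibitem{wks} W. Wiesemann, D. Kuhn, and M. Sim, ``Distributionally robust convex optimization,'' \emph{Oper. Res.}, vol. 62, 2014.
\bibitem{delage} E. Delage and S. Mannor, ``Percentile optimization for Markov decision processes with parameter uncertainty,'' \emph{Oper. Res.}, vol. 58, 2010.
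\bibitem{goyal} V. Goyal and J. Grand-Cl\'ement, ``Robust Markov decision processes: Beyond rectangularity,'' \emph{Math. Oper. Res.}, vol. 48, 2023.
\bibitem{lightning} S. Mannor, O. Mebel, and H. Xu, ``Lightning does not strike twice: Robust MDPs with coupled uncertainty,'' in \emph{Proc. ICML}, 2012.
\bibitem{petersen} I. R. Petersen, M. R. James, and P. Dupuis, ``Minimax optimal control of stochastic uncertain systems with relative entropy constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
\bibitem{hansen} L. P. Hansen and T. J. Sargent, ``Robust control and model uncertainty,'' \emph{Amer. Econ. Rev.}, vol. 91, 2001.
\bibitem{likuhn} M. Li, D. Kuhn, and T. Sutter, ``Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets,'' arXiv:2305.19004, 2023.
\bibitem{lizhou} P. Li and Z. Zhou, ``Robust Markov decision processes under static model uncertainty,'' arXiv:2612.16353, 2026.
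\bibitem{lobo} E. A. Lobo, M. Ghavamzadeh, and M. Petrik, ``Soft-robust algorithms for batch reinforcement learning,'' arXiv:2011.14495, 2020.
\bibitem{benyamine} A. Benyamine, J. Grand-Cl\'ement, M. Petrik, M. I. Jordan, and A. Durmus, ``Dynamic programming for epistemic uncertainty in Markov decision processes,'' in \emph{Proc. ICML}, 2026, arXiv:2602.03381.
\bibitem{rasr} J. L. Hau, M. Petrik, M. Ghavamzadeh, and R. Russel, ``RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk,'' arXiv:2209.04067, 2022.
\bibitem{motte} M. Motte and H. Pham, ``Quantitative propagation of chaos for mean field Markov decision process with common noise,'' arXiv:2207.12738, 2022.
\bibitem{bayraktar} E. Bayraktar, N. B\"auerle, and A. D. Kara, ``Finite approximations for mean field type multi-agent control and their near optimality,'' arXiv:2211.09633, 2022.
\bibitem{anand} E. Anand, I. Karmarkar, and G. Qu, ``Mean-field sampling for cooperative multi-agent reinforcement learning,'' arXiv:2412.00661, 2024.
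\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, vol. 39, 1992.
\bibitem{blum} M. Blum, W. Evans, P. Gemmell, S. Kannan, and M. Naor, ``Checking the correctness of memories,'' \emph{Algorithmica}, vol. 12, 1994.
\bibitem{cormode} G. Cormode, J. Thaler, and K. Yi, ``Verifying computations with streaming interactive proofs,'' \emph{Proc. VLDB Endow.}, vol. 5, 2011.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{tovey} C. A. Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol. 8, 1984.
\bibitem{follmer} H. F\"ollmer and A. Schied, \emph{Stochastic Finance}, 4th ed. De Gruyter, 2016, ch. 4.
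\bibitem{bauerleott} N. B\"auerle and J. Ott, ``Markov decision processes with average-value-at-risk criteria,'' \emph{Math. Methods Oper. Res.}, vol. 74, 2011.
\bibitem{montgomery} S. J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol. 109, 1990.
\end{thebibliography}
\end{document}
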